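# Heavy-Tailed SGD with Momentum Can Emulate Any Learning Rule on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds and experiments suggest that momentum harms generalization under heavy-tailed noise. We prove that the harm can be total, and we identify a mechanism. On smooth strongly convex losses, heavy-tailed SGD has a dimension-free generalization error of order $1/n$ at stationarity. So does SGD with momentum (SGDm) under Gaussian noise. We show that combining momentum with heavy tails removes this guarantee. For *every* permutation-invariant learning rule, there is a smooth strongly convex loss on which the stationary law of $\alpha$-stable SGDm reproduces the output of that rule. The condition number is independent of the rule and of $n$, and the dimension is polynomial. The same construction gives a generalization error bounded away from zero for all $n$, and a mixing time that is at least a power of the dimension. These phenomena occur exactly when the friction is below the square root of the smoothness constant. We also find the corresponding threshold for the discrete recursion.

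## 1 Introduction

A learner who wants a small population risk $F(\theta)=\mathbb E_{x\sim\mathcal D}f(\theta,x)$, $\theta\in\mathbb R^d$, usually sees only an i.i.d. sample $X=(x_1,\dots,x_n)$. It therefore minimizes
$$\widehat F(\theta,X)=\frac1n\sum_{i=1}^nf(\theta,x_i),$$
and $F-\widehat F$ at its output is the generalization error.

Gradient noise in this minimization is often heavy-tailed, and is commonly modeled by an $\alpha$-stable Lévy process $L_t$. The continuous-time model of SGD is then
$$d\theta_t=-\nabla\widehat F(\theta_t,X)\,dt+\zeta\,dL_t. \tag{1}$$
Raj et al. (2023a,b) and Dupuis and Şimşekli (2024) bounded its generalization error. With momentum and friction $\gamma>0$, the model becomes (Şimşekli et al., 2020)
$$d\theta_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla\widehat F(\theta_t,X)\,dt+\zeta\,dL_t. \tag{2}$$

Dang et al. (2025) began the stability analysis of (2). For quadratic losses their upper bound for (2) has a larger constant than their bound for (1), and their experiments favor (1). They concluded that heavy tails and momentum can interact harmfully. They left open why this happens and how it relates to the speed of convergence. Comparing upper bounds cannot show that one algorithm is actually worse, and both of their bounds decay like $1/n$.

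Momentum has also been studied without heavy tails. Attia and Koren (2021) showed that the uniform stability of Nesterov's method can deteriorate exponentially in the number of steps. Goujaud et al. (2023) constructed cycles of the discrete heavy-ball method. Monmarché (2023) found the sharp friction condition for pathwise contraction of kinetic Langevin dynamics. Lei et al. (2026) proved stability of SGDm on convex losses for small steps. These results do not decide the stationary behavior of (2). Without noise, (2) converges to the empirical minimizer of a strongly convex loss. With Gaussian noise, it converges to a Gibbs law. Both limits are stable at every friction, even where contraction fails.

We show that $\alpha<2$ is entirely different. Our contributions, for $M$-smooth strongly convex losses, are the following.

- If $\gamma^2<M$, the stationary law of (2) can reproduce any permutation-invariant function of the sample (Theorem 1). Abbe and Sandon (2020) proved an emulation result for SGD on non-convex networks. Here the loss is strongly convex and the data enter it only through a linear term.
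- In the same regime, (2) can have a constant generalization error for every $n$ (Theorem 2). The error is measured with $f$ itself, without a surrogate loss.
- Removing the momentum, removing the heavy tails, or taking $\gamma^2\ge M$ restores a dimension-free $1/n$ bound (Proposition 3). The same threshold governs dimension-free mixing (Theorem 4).
- The results extend to the discrete recursion, with an explicit threshold (Theorem 5).

The worst-case stationary generalization error over all dimensions is thus:

| | Gaussian noise | $\alpha$-stable noise, $1<\alpha<2$ |
|---|---|---|
| SGD | $O(1/n)$ | $O(1/n)$ |
| SGDm, $\gamma^2\ge M$ | $O(1/n)$ | $O(1/n)$ |
| SGDm, $\gamma^2<M$ | $O(1/n)$ | $\Omega(1)$ |

We borrow two ideas. The first is that a fast modulation changes the effective potential of a slow variable (Kapitza, 1951). The second is to store the sample in the iterate and decode it with nearly orthogonal vectors. It comes from lower bounds in stochastic convex optimization (Feldman, 2016; Schliserman et al., 2024). The new ingredient is that stationary heavy-tailed noise supplies the modulation by itself.

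## 2 Technical Background and Notations

**Stable noise.** Fix $\alpha\in(1,2]$ and $\zeta_0>0$. Every result holds for both of the standard noise models:

- **(R)** rotationally symmetric noise: $\mathbb Ee^{i\langle z,L_t\rangle}=e^{-t\|z\|^\alpha}$ and $\zeta=\zeta_0d^{-1/2}$;
- **(I)** independent coordinates: $\mathbb Ee^{i\langle z,L_t\rangle}=e^{-t\sum_j|z_j|^\alpha}$ and $\zeta=\zeta_0d^{-1/\alpha}$.

These scalings keep $\mathbb E\|\zeta L_1\|$ of order one in every dimension. For $\alpha=2$, both models are the same Brownian motion.

**Stationary laws.** We write $\pi_X$ for the $\theta$-marginal of an invariant probability measure of the dynamics on the dataset $X$. Our lower bounds hold for every such measure, so they do not use uniqueness. For uniqueness in model (R), see Bao and Wang (2022).

**Algorithmic stability.** Let $\mathcal W_1$ be the 1-Wasserstein distance, and write $X\cong X'$ when two datasets differ in one point. Set
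$$\mathrm{stab}_n=\sup_{X\cong X'}\mathcal W_1(\pi_X,\pi_{X'}),\qquad \mathrm{gen}_n=\mathbb E_X\int\big(F-\widehat F(\cdot,X)\big)\,d\pi_X.$$

**Learning rules.** The data space is $\mathcal X=\{1,\dots,k\}$. A *learning rule* is a map $A$ from $\mathcal X^n$ to the unit ball of $\mathbb R^m$ that is invariant under permutations of the sample. Invariance is necessary for emulation, because $\widehat F$ has it. No regularity of $A$ is assumed.

## 3 Assumptions and the Universality Theorem

**Condition H1.** Each $f(\cdot,x)$ is $C^2$, and $\mu I\preceq\nabla^2f(\theta,x)\preceq MI$ for all $\theta$ and $x$.

**Condition H2.** $\|\nabla f(\theta,x)-\nabla f(\theta,x')\|\le1$ for all $\theta,x,x'$.

Under these conditions, replacing one data point moves the empirical minimizer by at most $1/(\mu n)$.

**Theorem 1 (Universality).** *Let $\alpha\in(1,2)$, $\gamma^2<M$ and $\varepsilon\in(0,1)$. There are $\mu,r,C>0$, depending only on $\alpha,\gamma,M,\zeta_0,\varepsilon$, with the following property. For all $n,k,m$, every learning rule $A$ and every $d\ge Cn^5(m+k)$, there is a loss of the form*
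$$f(\theta,x)=U(\theta)-\langle\theta,\psi_x\rangle$$
*that satisfies H1 and H2. For every dataset $X$, the dynamics (2) has a stationary law, and every stationary law satisfies*
$$\pi_X\Big(\big\|r^{-1}(\theta_1,\dots,\theta_m)-A(X)\big\|\le\varepsilon\Big)\ge1-\varepsilon .$$

For example, take $k=2$ and let $A(X)=\pm1$ be the parity of the number of ones in $X$. Changing any single data point then moves $\theta_1$ from near $r$ to near $-r$, or back. For small $\varepsilon$ this gives $\mathrm{stab}_n\ge r$ in dimension $O(n^5)$. Hence any bound $\mathrm{stab}_n\le C_d/n$ under H1 and H2 needs $C_d\ge cd^{1/5}$.

Instability alone does not imply overfitting. The next theorem shows that overfitting does occur.

**Theorem 2 (Overfitting).** *Let $\alpha\in(1,2)$ and $\gamma^2<M$. There are $\mu,c,C>0$, depending only on $\alpha,\gamma,M,\zeta_0$, with the following property. For every $n$ and every $d\ge Cn^6$, there is a loss on $\mathcal X=\{1,\dots,2n\}$ that satisfies H1 and H2 and for which (2) has stationary laws. With $\mathcal D$ uniform, every dataset $X$ and every stationary law satisfy*
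$$\int\big(F-\widehat F(\cdot,X)\big)\,d\pi_X\ge c .$$

**Remark (Why the interaction is harmful).** The mechanism has two parts.

*Heavy tails keep a clock running.* Consider a large block $u$ of coordinates that relaxes at a small rate $\lambda$. Under Gaussian noise, $\|u\|$ is nearly constant, by concentration of measure. Under stable noise, $\|u\|^2$ is built from rare large jumps and has size $\lambda^{-2/\alpha}$. In a typical unit of time, relaxation removes about $\lambda^{1-2/\alpha}\gg1$, while the noise adds only $O(1)$. So $\log\|u\|$ almost always decreases at speed $\lambda$, even at stationarity. Consequently $\cos(\omega\lambda^{-1}\log\|u\|)$ oscillates at frequency $\omega$.

*Momentum turns the oscillation into negative curvature.* Let this signal rock a valley of transverse curvature $K$ through a small angle $\delta$. A centrifugal effect lowers the averaged curvature along the valley by
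$$\frac{\delta^2K}{2}\cdot\frac{\omega^2(K-\gamma^2-\omega^2)}{(K-\omega^2)^2+\gamma^2\omega^2}.$$
This is positive for some $\omega$ exactly when $K>\gamma^2$. The minimizer then repels the iterate, and a data-dependent tilt of size $n^{-2}$ decides where the iterate goes.

## 4 Comparison with SGD

The following bounds use standard couplings. The contraction behind part (c) is essentially known (Dalalyan and Riou-Durand, 2020; Monmarché, 2023).

**Proposition 3.** *Assume H1 and H2. In each case below, the stationary law is unique and $|\mathrm{gen}_n|\le\frac12\mathrm{stab}_n$.*

- *(a) For SGD (1), $\mathrm{stab}_n\le1/(\mu n)$.*
- *(b) For SGDm (2) with $\alpha=2$ and any $\gamma>0$, $\mathrm{stab}_n\le1/(\mu n)$.*
- *(c) For SGDm (2) with $\gamma^2\ge M$, $\mathrm{stab}_n\le12/(\mu n)$.*

**Remark (Speed and generalization).** Take a quadratic with curvatures in $[\mu,M]$, friction $\gamma\ge2\sqrt\mu$ and a step of order $M^{-1/2}$. SGDm then needs about $\gamma\sqrt M/\mu$ steps, against $M/\mu$ for gradient descent. So the frictions that are safe for every $\mu$, namely $\gamma\ge\sqrt M$, give no acceleration.

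Conversely, apply Theorem 2 with friction $1$ and $M=2$, and pass to the process $\theta_{\gamma t}/\gamma^2$ and the loss $\gamma^{-2}f(\gamma^2\theta,x)$. This covers a friction $\gamma=C_\alpha\sqrt\mu$ of the accelerated order and every $M\ge2\gamma^2$. For a suitable $\zeta_0$, the error is at least $c_\alpha/\mu$. SGD on the same problem has error at most $1/(2\mu n)$.

The same mechanism obstructs convergence to equilibrium.

**Theorem 4 (Slow mixing).** *Let $\alpha\in(1,2)$ and $\gamma^2<M$. There are $\mu,c,C>0$ with the following property. For every $d\ge C$, there are a potential $U$ with $\mu I\preceq\nabla^2U\preceq MI$ and two solutions $\theta,\theta'$ of (2) with $\widehat F=U$, whose initial states have expected norm at most $C$, such that*
$$\mathcal W_1\big(\mathrm{Law}(\theta_t),\mathrm{Law}(\theta_t')\big)\ge c\qquad\text{for all }0\le t\le d^{\,c}.$$

In cases (a) and (c) of Proposition 3, this distance decays exponentially at a dimension-free rate. In case (b), the $L^2$ convergence rate is dimension-free (Cao et al., 2023).

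## 5 Discrete-Time Analysis

Fix a step-size $\eta$ with $\beta:=1-\eta\gamma\in(0,1)$. For $t\in\eta\mathbb Z$, consider the recursion studied by Dang et al. (2025):
$$v_{t+\eta}=\beta v_t-\eta\nabla\widehat F(\theta_t,X)+\zeta(L_{t+\eta}-L_t),\qquad\theta_{t+\eta}=\theta_t+\eta v_{t+\eta}. \tag{3}$$

**Theorem 5.** *Let $\alpha\in(1,2)$ and $M_\eta=\gamma^2/(1-\eta\gamma/2)$.*

- *(a) If $M<M_\eta$, then under H1 and H2 the recursion (3) has a unique stationary law, and $|\mathrm{gen}_n|\le\frac12\mathrm{stab}_n\le C/n$ with $C=C(\mu,M,\gamma,\eta)$.*
- *(b) If $M>M_\eta$, then Theorems 1, 2 and 4 hold for (3), with constants that may also depend on $\eta$.*

In terms of the heavy-ball learning rate $\eta^2$, the threshold is $\eta^2M=2(1-\beta)^2/(1+\beta)$. For $\beta=0.9$ this is about $0.0105$. The noiseless method converges globally whenever $\eta^2M<2(1-\beta)=0.2$ (Ghadimi et al., 2015), so the effect does not come from deterministic cycles. The step-size condition of Lei et al. (2026) lies below our threshold by a factor $2(3-\beta)$.

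## 6 Conclusion

Momentum and heavy tails each preserve the statistical benefit of strong convexity, but together they can remove it. Heavy tails keep the iterate in macroscopic motion at stationarity, and momentum uses that motion to amplify the dependence on the data. The boundary between the two behaviors is $\gamma^2=M$.

**Limitations and future work.** The losses are worst-case constructions with small constants, and we do not claim that this mechanism explains any particular experiment. We take $\mu$ small relative to $\gamma^2$, so the exact tuning $\gamma=2\sqrt\mu$ is not covered. The powers of $n$ in the dimension are not optimized. The noise is additive, and the Gaussian comparison relies on isotropy. It remains open whether clipping restores stability while keeping acceleration.

# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Proofs of the Results in Section 3

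### A.1 Notations and Construction

We take $\varepsilon\le1/100$ and prove Theorem 1 with $8\varepsilon$ in place of $\varepsilon$. After appending a coordinate, we may assume $\|A(X)\|=1$.

Constants $c,C$ never depend on $n,k,m,d,A$ or $X$. Parameters are fixed in the order in which they appear below, and "small" means small in terms of the earlier ones.

Write $\mathsf Dy=\ddot y+\gamma\dot y$. For $\kappa>0$, let $G_\kappa$ solve $(\mathsf D+\kappa)G_\kappa=0$ with $G_\kappa(0)=0$ and $\dot G_\kappa(0)=1$. This function and its derivatives decay exponentially. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Split the parameter as
$$\theta=(p,q,b,u)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^k\times\mathbb R^{d_u},\qquad w=(p,q),\qquad d_u\ge d/2 .$$

**The gain.** Fix $K\in(\gamma^2,M)$ and $\omega>0$ with $\omega^2<K-\gamma^2$. Put $H=K/(K-\omega^2+i\gamma\omega)$. Then
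$$\nu_0:=\frac K8(\operatorname{Re}H-1)=\frac K8\cdot\frac{\omega^2(K-\gamma^2-\omega^2)}{|K-\omega^2+i\gamma\omega|^2}>0 .$$
For a signal $(a_t)_{t\ge t_0}$ with $|a_t|\le1$, define
$$h_t=K\int_{t_0}^tG_K(t-s)a_s\,ds,\qquad\Gamma_t=Ka_t(h_t-a_t).$$
There is a constant $\Gamma_*\ge\nu_0$ with $|\Gamma_t|\le\Gamma_*$ for all such signals. Set
$$\nu_1=\Gamma_*+1,\qquad C_1=\Gamma_*+\nu_1+1,\qquad c_0=\frac1{4C_1},\qquad\vartheta=\frac{\nu_0}{2(\nu_0+C_1)} .$$

Let $I\subset[t_0,\infty)$ be an interval of length $T$, and suppose that $\int_I|a_t-\cos(\omega t+\phi)|\,dt\le1$ for some $\phi$. The decay of $G_K$ gives $\int_I|h_t-\operatorname{Re}(He^{i(\omega t+\phi)})|\,dt\le C$. Hence $\int_I\Gamma_t\,dt\ge4\nu_0T-C$, with $C$ independent of $T$. Fix $T\ge1$ so large that this implies
$$\int_I\Gamma_t\,dt\ge3\nu_0T. \tag{4}$$
The intervals $I_i=[iT,(i+1)T)$, $i\in\mathbb Z$, are called *blocks*.

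**The valley.** Fix a smooth nondecreasing function $\nu$ that equals $\nu_0$ on $[0,1]$ and $\nu_1$ on $[1+\varepsilon,\infty)$. Choose $\delta>0$ small. In particular, require $e^{-C_1\delta^2T/\gamma}\ge1-\varepsilon$. Let $\lambda_0>0$ be a decay rate valid both for $\mathsf D+K$ and for Lemma 10 with $\mu=\delta^2\nu_0/2$.

**The clock.** Lemma 8 provides $\lambda\le\min\{\lambda_0/16,\gamma/4\}$ and a function
$$a(u)=\chi_0(\|u\|)\cos\big(\omega\lambda^{-1}\log\|u\|\big),$$
where $\chi_0$ is smooth, takes values in $[0,1]$ and has compact support in $(0,\infty)$. From now on $\kappa=\lambda(\gamma-\lambda)$.

**The cutoff.** Choose $\epsilon_1>0$ small. Let $\chi(s)=\varphi(\frac12+\Lambda^{-1}\log(s/\epsilon_1))$, with $\Lambda$ so large that $|s\chi'|+|s^2\chi''|\le\epsilon_1$. Then $\chi=0$ on $[\epsilon_1,\infty)$, and $\chi=1$ on $[0,4r]$ for $r=\epsilon_1e^{-\Lambda/4}/4$. Put
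$$\Psi(p)=\int_0^{\|p\|}s\,\nu(s/r)\,ds.$$
We have $\nabla\Psi(p)=\nu(\|p\|/r)p$ and $\nu_0I\preceq\nabla^2\Psi\preceq CI$, with $C$ independent of $r$.

**The tilt.** Let $b_X\in\mathbb R^k$ be the empirical distribution of $X$, divided by $2K$. Distinct values of $b_X$ are at least $1/(\sqrt2Kn)$ apart. Summing over the distinct values, define
$$\widetilde A(b)=\sum\varphi\big(2Kn\|b-b_X\|\big)A(X).$$
The summands have disjoint supports, so the $j$-th derivative of $\widetilde A$ is bounded by $Cn^j$ for $j\le2$. Moreover, $\widetilde A(b)=A(X)$ whenever $\|b-b_X\|\le1/(8Kn)$. Choose $c_1>0$ small and put $\tau=c_1/n^2$.

**The loss.** With $b^{(x)}$ denoting the $x$-th coordinate of $b$, set
$$\begin{aligned}f(\theta,x)={}&\frac K2\big\|q-\delta\,a(u)\chi(\|w\|)\,p\big\|^2+\delta^2\Psi(p)+\frac\kappa2\|u\|^2\\&+\frac K2\|b\|^2-\frac12b^{(x)}-\delta^2\tau\chi(\|p\|)\langle\widetilde A(b),p\rangle+\ell(p,x).\end{aligned} \tag{5}$$
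For Theorem 1 we take $\ell=0$. For later use, we allow any smooth $\ell$ with the following property.

**(D)** The gradient and Hessian of $\ell(\cdot,x)$ are bounded by $c_1$. For each $X$, the function $\hat\ell=\frac1n\sum_i\ell(\cdot,x_i)$ vanishes within distance $r/4$ of the ray $\mathbb R_+A(X)$.

**The linear part.** Let $\mathsf K=\mathrm{diag}(\delta^2\nu_1I,KI,KI,\kappa I)$. Let $N=(N^p,N^q,N^b,N^u)$ be the stationary solution of (2) with $\mathsf K\theta$ in place of $\nabla\widehat F$, and put $N^w=(N^p,N^q)$. For example, $N^u_t=\int_{-\infty}^tG_\kappa(t-s)\,\zeta\,dL^u_s$. A block $I$ is *good* if
$$\int_I|a(N^u_t)-\cos(\omega t+\phi)|\,dt\le\tfrac12\quad\text{for some }\phi,$$
and *bad* otherwise.

### A.2 Proof of Theorem 1

Lemma 6 shows that (5) satisfies H1 and H2. Fix $X$ and write $A=A(X)$.

**Step 1: subtracting the noise.** The function $\mathsf K\theta-\nabla\widehat F(\theta)$ is bounded by $C$. The process $\bar\theta=\theta-N$ solves
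$$(\mathsf D+\mathsf K)\bar\theta_t=\mathsf K\theta_t-\nabla\widehat F(\theta_t).$$
So $(\bar\theta,\dot{\bar\theta})$ stays bounded, and the laws of $(\theta_t,v_t)$ are tight. The drift is Lipschitz, so the Krylov–Bogoliubov theorem gives an invariant law.

Now take any stationary solution, indexed by $t\in\mathbb R$. Variation of constants from time $-\infty$ gives $\|(\bar\theta_t,\dot{\bar\theta}_t)\|\le C$. By Lemma 7, $\pi_X$ therefore has a finite first moment.

The $u$-component of the right-hand side above is at most $C\epsilon_1^2$. The $b$-component is $Kb_X+O(\tau n)$. For small $\epsilon_1$ and $c_1$ we obtain
$$|a(u_t)-a(N_t^u)|\le\frac1{2T},\qquad\|\bar b_t-b_X\|\le\frac1{16Kn}. \tag{6}$$
From now on $a_t=a(u_t)$. By (6), inequality (4) holds on every good block.

**Step 2: three likely events.** Choose $c_2>0$ small and put
$$\xi=c_2\tau,\qquad T_1=\frac1{\lambda_0}\log\frac1\xi,\qquad T_2=\frac{2\gamma}{\delta^2\nu_0}\log\frac{2r}{c_0\tau}+2T .$$
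Both times are $O(\log(en))$. Let $R=C_2n^{1/4}$ and $T_*=C_3R^\alpha$, where $C_2$ and $C_3$ are chosen below. Consider the following events.

- $E_1$: there is $t_0\in[-T_*+T_1,-T_2]$ such that $a_t=0$ on $[t_0-T_1,t_0]$.
- $E_2$: for every $j\ge1$, at most $\vartheta j$ of the blocks $I_{-j},\dots,I_{-1}$ are bad.
- $E_3$: $\|(N^w_t,N^b_t)\|\le\xi$ on $[-T_*,0]$.

We show that each has probability at least $1-\varepsilon$.

By Lemma 7, jumps of $\zeta L^u$ of norm larger than $R$ arrive at a rate of order $R^{-\alpha}$. Choose $C_3$ so that such a jump $J$ occurs at some time $s\in[-T_*,-T_*/2]$ with probability at least $1-\varepsilon/2$. By the Mecke formula for Poisson processes and Lemma 7, the expected number of these jumps for which
$$\sup_{s\le t\le s+T+T_1}\|N_t^u-G_\kappa(t-s)J\|>\sqrt R$$
is at most
$$C\,\mathbb P\Big(\sup_{[0,T+T_1]}\|N^u\|>\sqrt R\Big)\le\frac{C(T+T_1)}{\sqrt R}.$$
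This is below $\varepsilon/2$ for large $C_2$, uniformly in $n$.

For any other such jump, and for $t-s\in[T,T+T_1]$, we have
$$\|u_t\|\ge ce^{-\lambda T_1}R-\sqrt R-C\ge\big(c'C_2-\sqrt{C_2}\big)n^{1/8}-C,$$
because $e^{-\lambda T_1}\ge\xi^{1/16}$. For large $C_2$, this lies beyond the support of $\chi_0$, and also $t_0:=s+T+T_1\le-T_2$. Hence $\mathbb P(E_1)\ge1-\varepsilon$.

By Lemma 8, a block is bad with probability at most $\varepsilon\vartheta$ once $d\ge C$. The indicators of bad blocks form a stationary sequence. The maximal ergodic inequality gives $\mathbb P(E_2^c)\le\mathbb P(I_0\text{ is bad})/\vartheta\le\varepsilon$.

Finally, $T_*\le C\sqrt n$. Lemma 7 and Markov's inequality give $\mathbb P(E_3^c)\le Cn^{5/2}\sqrt{(m+k)/d}$. This is at most $\varepsilon$ when $d\ge Cn^5(m+k)$.

The rest of the proof is pathwise, on $E_1\cap E_2\cap E_3$.

**Step 3: the reset.** On $[-T_*,0]$, (6) and $E_3$ give $\widetilde A(b_t)=A$. Since $\nabla\widehat F$ is $M$-Lipschitz,
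$$\mathsf D\bar w_t=-\nabla_w\widehat F(\bar w_t,b_t,u_t)+e_t,\qquad\|e_t\|\le2M\xi. \tag{7}$$
On $[t_0-T_1,t_0]$ we have $a_t=0$, so (7) decouples. The variable $\bar q$ moves in the potential $K\|q\|^2/2$. The variable $\bar p$ moves in the potential
$$\delta^2\Psi(p)-\delta^2\tau\chi(\|p\|)\langle A,p\rangle+\hat\ell(p).$$
For small $\delta$ and $c_1$, this potential has Hessian between $\delta^2\nu_0/2$ and $\gamma^2$, and its minimizer is $\tau A/\nu_0$. Lemma 10 and the choice of $T_1$ give, at time $t_0$,
$$\|\bar p-\tau A/\nu_0\|+\|\dot{\bar p}\|+\|\bar q\|+\|\dot{\bar q}\|\le C(e^{-\lambda_0T_1}+\xi)=2Cc_2\tau. \tag{8}$$
Here $C$ does not depend on $c_2$.

**Step 4: the direction.** Consider the times in $[t_0,0]$ up to the first exit of $\bar w$ from
$$\mathcal T=\{\|w\|<3r,\ \operatorname{dist}(p,\mathbb R_+A)<r/4\}.$$
In $\mathcal T$ we have $\chi=1$ and $\hat\ell=0$. Let $A'=A+A^\perp/\varepsilon$, where $A^\perp$ is orthogonal to $A$ and $\|A^\perp\|\le1$. Put
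$$y=\langle A',\bar p\rangle/\tau,\qquad z=\langle A',\bar q\rangle/(\delta\tau),\qquad\nu_t=\nu(\|\bar p_t\|/r).$$
With $\varsigma=1$, equation (7) becomes
$$\mathsf Dz+Kz=Ka_ty+e^1_t,\qquad\mathsf Dy=\delta^2\big[Ka_t(z-a_ty)-\nu_ty+\varsigma+e^2_t\big]. \tag{9}$$
For small $c_2$ we have $|e^1_t|,|e^2_t|\le\delta^2$. Since $1/\nu_0>4c_0$, (8) supplies the initial conditions of Lemma 9.

That lemma gives $y>0$ and $|z|\le Cy$ for every choice of $A^\perp$. It follows that
$$\|\bar p-\langle A,\bar p\rangle A\|\le\varepsilon\langle A,\bar p\rangle,\qquad\|\bar q\|\le C\delta\langle A,\bar p\rangle. \tag{10}$$

**Step 5: the amplitude.** Take $A^\perp=0$ and set $P=\tau(y+\dot y/\gamma)/r$. Lemma 9 and (10) give $P\ge c_0\tau/(2r)$ and
$$(1-\varepsilon)P\le\frac{\|\bar p\|}r\le(1+\varepsilon)P,\qquad\Big\|\frac{\bar p}r-PA\Big\|\le2\varepsilon P,$$
$$\gamma\dot P=\delta^2\big[(\Gamma_t-\nu_t+O(\delta))P+\varsigma\tau/r\big]. \tag{11}$$

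If $P\ge1+3\varepsilon$, then $\nu_t=\nu_1=\Gamma_*+1$, so $\dot P<0$. Since $P_{t_0}\le1$, we always have $P\le1+4\varepsilon$. Together with (10), this gives $\|\bar w\|\le2r$ and $\operatorname{dist}(\bar p,\mathbb R_+A)\le2\varepsilon r$. Hence $\bar w$ never leaves $\mathcal T$ on $[t_0,0]$.

For the lower bound, (11) gives $\frac d{dt}\log P\ge-C_1\delta^2/\gamma$. In particular, $P$ loses at most a factor $1-\varepsilon$ during any time $T$.

While $P\le1-\varepsilon$ we have $\nu_t=\nu_0$. By (4), a good block spent in this range raises $\log P$ by at least $\delta^2\nu_0T/\gamma$. Now consider $j$ consecutive blocks spent in this range, of which at most $\vartheta j$ are bad. Over these blocks, $\log P$ rises by at least
$$\frac{\delta^2jT}{\gamma}\big[(1-\vartheta)\nu_0-\vartheta C_1\big]=\frac{\delta^2\nu_0}{2\gamma}\,jT. \tag{12}$$

Suppose that $P_0<1-\varepsilon$. Let $j\ge0$ be the largest integer such that $-jT\ge t_0$ and $P\le1-\varepsilon$ on $[-jT,0]$. By $E_2$, (12) applies to these $j$ blocks. Since $P\ge c_0\tau/(2r)$, it forces $jT\le T_2-2T$.

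So the preceding block also lies in $[t_0,0]$. By maximality of $j$, $P$ exceeds $1-\varepsilon$ somewhere in that block. Therefore $P_0\ge P_{-jT}\ge(1-\varepsilon)^2$.

In all cases $|P_0-1|\le4\varepsilon$. With probability at least $1-3\varepsilon$, we conclude that
$$\|p_0/r-A\|\le2\varepsilon P_0+|P_0-1|+\xi/r\le8\varepsilon.\qquad\blacksquare$$

### A.3 Technical Lemmas

**Lemma 6 (The loss).** *The loss (5) satisfies H1 and H2, with $\mu=\frac12\min\{\delta^2\nu_0/3,\kappa\}$.*

*Proof.* Let $Q(w,s)=\frac K2\|q-\delta sp\|^2$. For fixed $|s|\le1$, the Hessian of $Q+\delta^2\Psi$ in $w$ is the quadratic form
$$(p',q')\mapsto K\|q'-\delta sp'\|^2+\delta^2\langle p',\nabla^2\Psi\,p'\rangle .$$
For small $\delta$, its eigenvalues lie between $\delta^2\nu_0/3$ and $K+C\delta^2<M$. The $b$ and $u$ blocks have curvatures $K$ and $\kappa<M$. It remains to show that all other terms of the Hessian can be made arbitrarily small.

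Let $s(\theta)=a(u)\chi(\|w\|)$. It vanishes for $\|w\|\ge\epsilon_1$, so $\|w\|\|\nabla s\|+\|w\|^2\|\nabla^2s\|\le C\epsilon_1$. Also, $\|\nabla_w\partial_sQ\|\le C\|w\|$ and $|\partial_sQ|+|\partial_s^2Q|\le C\|w\|^2$. By the chain rule, the terms that contain derivatives of $s$ have norm at most $C\epsilon_1$.

The tilt and $\ell$ contribute at most $C\tau n^2+c_1\le Cc_1$. This proves H1. For H2, the gradients at two data points differ by at most $1/\sqrt2+2c_1\le1$. ∎

**Lemma 7 (The noise).** *Let $Z$ be the projection of $\zeta L$ onto $j$ coordinates.*

- *(a) Jumps of $Z$ of norm larger than $s$ arrive at rate $\varrho s^{-\alpha}$. Here $\varrho^{1/\alpha}\le C\sqrt{j/d}$, and $\varrho\ge c$ if $j\ge d/2$.*
- *(b) The directions of the jumps are i.i.d., symmetric, have covariance $I/j$, and are independent of the jump times and norms.*
- *(c) On these coordinates, $\mathbb E\sup_{[0,t]}\|(N,\dot N)\|\le C(1+t)\sqrt{j/d}$.*

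*Proof.* The Lévy measure of $Z$ is a product in polar coordinates. The direction $V$ is uniform on the sphere in model (R), and uniform on the signed basis vectors in model (I). This gives (b).

One coordinate of $Z$ is stable with scale $\zeta$, so $\varrho\,\mathbb E|V_1|^\alpha=c_\alpha\zeta^\alpha$. The moment $\mathbb E|V_1|^\alpha$ is of order $j^{-\alpha/2}$ in model (R) and equals $1/j$ in model (I). This gives (a).

For (c), split the jumps at norm $\varrho^{1/\alpha}$. Doob's $L^2$ inequality for the small jumps and a first-moment bound for the large ones give $\mathbb E\sup_{[0,1]}\|Z\|\le C\varrho^{1/\alpha}$. Now integrate by parts on unit intervals in the convolutions that define $N$ and $\dot N$, and sum using the exponential decay of the kernels. ∎

**Lemma 8 (The clock).** *There are an arbitrarily small $\lambda$, a cutoff $\chi_0$, both independent of $d$, and a random set of blocks, called regular, with these properties.*

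- *(a) A block is irregular with probability at most $\varepsilon\vartheta/2$.*
- *(b) A block is regular and bad with probability at most $C/\sqrt d$.*
- *(c) Among $j$ given consecutive blocks, more than $\vartheta j$ are irregular with probability at most $Ce^{-cj}$.*

*Proof.* Let $J_s$ be the jumps of $\zeta L^u$. Put
$$\sigma_l=\sum_{s\in I_l}\|J_s\|^2,\qquad\rho_t^2=\sum_{s<t}G_\kappa(t-s)^2\|J_s\|^2 .$$
The $\sigma_l$ are i.i.d. positive $\alpha/2$-stable variables. By Lemma 7(a), $\mathbb P(\sigma_l>s)$ is of order $s^{-\alpha/2}$ for $s\ge1$, uniformly in $d$.

Fix $\iota\in(1,2/\alpha)$. This is where $\alpha<2$ is used. Call $I_i$ *regular* if the following three conditions hold:

1. $\sigma_l\le B_0e^{\gamma T(i-l)/4}$ for all $l\le i$;
2. $\sigma_l\ge\lambda^{-\iota}$ for some $l$ with $2\le i-l\le1/\lambda$;
3. $\sigma_l\le B_1e^{\lambda T(i-l)}$ for all $l\le i$.

We choose $B_0$, then $\lambda$, then $B_1$.

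*Proof of (a).* Let $W_l$ be the number of indices $i\ge l$ for which $\sigma_l$ violates condition 1. The $W_l$ are i.i.d. with exponential tails. Condition 1 fails with probability at most $\mathbb EW_0$, and we choose $B_0$ so that $\mathbb EW_0\le\varepsilon\vartheta/6$. Condition 3 is handled in the same way through $B_1$.

Condition 2 fails with probability at most $(1-c\lambda^{\iota\alpha/2})^{1/\lambda-2}$. This is below $\varepsilon\vartheta/6$ for small $\lambda$, because $\iota\alpha/2<1$.

*Proof of (c).* The number of failures of condition 1 among $I_1,\dots,I_j$ is at most
$$\sum_{l=1}^jW_l+\max_{l\le0}(W_l+l)_+ .$$
By Chernoff's bound for the sum and a union bound for the maximum, this exceeds $\vartheta j/3$ with probability at most $Ce^{-cj}$. The same holds for condition 3. Failures of condition 2 are independent along each residue class modulo $\lceil1/\lambda\rceil$, so Hoeffding's inequality gives the same bound for them.

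*Proof of (b).* We have
$$G_\kappa(t)=c_\lambda\big(e^{-\lambda t}-e^{-\lambda't}\big),\qquad\lambda'=\gamma-\lambda,\quad c_\lambda=\frac1{\gamma-2\lambda}. \tag{13}$$
With constants independent of $\lambda$, it follows that $0\le G_\kappa\le C$, that $G_\kappa\ge c$ on $[T,T/\lambda]$, and that
$$|G_\kappa(t+s)^2-e^{-2\lambda t}G_\kappa(s)^2|\le Ce^{-\gamma s/2}\qquad(s,t\ge0).$$
On a regular block, conditions 1 and 2 therefore give, for $t\in[0,T]$,
$$|\rho_{iT+t}^2-e^{-2\lambda t}\rho_{iT}^2|\le CB_0,\qquad\rho_{iT}^2\ge c\lambda^{-\iota}.$$
Hence
$$\frac\omega\lambda\log\rho_{iT+t}=\frac\omega\lambda\log\rho_{iT}-\omega t+O(B_0\lambda^{\iota-1}).$$
Take $\lambda$ so small that the error is at most $1/(4T)$.

With condition 3 as well, $\rho$ stays in a fixed compact interval of $(0,\infty)$ on regular blocks. Let $\chi_0=1$ on that interval. Then a regular block can be bad only if
$$\int_{I_i}\Big|\frac{\|N_t^u\|^2}{\rho_t^2}-1\Big|\,dt\ge c .$$

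Condition on the times and norms of the jumps. The difference $\|N_t^u\|^2-\rho_t^2$ is the sum of the cross terms in $\|\sum_sG_\kappa(t-s)J_s\|^2$. By Lemma 7(b), its conditional second moment is at most $2\rho_t^4/d_u$. Markov's inequality gives (b). ∎

**Lemma 9 (The slow mode).** *Let $(y,z)$ solve (9) on $[t_0,t_1]$, with $\varsigma\in\{0,1\}$, $|a_t|\le1$, $\nu_t\in[\nu_0,\nu_1]$ and $|e^1_t|,|e^2_t|\le\delta^2$. Assume that $y\ge4c_0$ and $|\dot y|+|z|+|\dot z|\le\delta^2$ at time $t_0$. If $\varsigma=0$, assume also that $y\ge c_0$ on $[t_0,t_1]$. Put $Y=y+\dot y/\gamma$. For small $\delta$, we have on $[t_0,t_1]$*
$$y\ge c_0,\qquad|z|\le Cy,\qquad Y=(1+O(\delta^2))y,\qquad\gamma\dot Y=\delta^2\big[(\Gamma_t-\nu_t+O(\delta))Y+\varsigma\big].$$
*The constants depend only on $\gamma,K,\omega$.*

*Proof.* Suppose that $y\ge c_0$ and $|\dot y|\le\delta y$ on $[t_0,t]$. Both inequalities are strict at $t_0$. For $s\in[t_0,t]$ we then have $|y_s-y_t|\le(e^{\delta(t-s)}-1)y_t$.

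Since $G_K$ decays exponentially, variation of constants gives $z_t=(h_t+O(\delta))y_t$. Here the initial data and $e^1$ contribute $O(\delta^2)$, which is $O(\delta^2)y_t$ because $y_t\ge c_0$. Thus, on $[t_0,t]$,
$$\mathsf Dy=\delta^2\big[(\Gamma-\nu+O(\delta))y+\varsigma\big]=O(\delta^2)y .$$
Insert this into
$$\dot y_t=e^{-\gamma(t-t_0)}\dot y_{t_0}+\int_{t_0}^te^{-\gamma(t-s)}\mathsf Dy_s\,ds$$
to get $\dot y_t=O(\delta^2)y_t$. The two claims about $Y$ follow, since $\gamma\dot Y=\mathsf Dy$.

If $\varsigma=1$, then $\dot Y>0$ whenever $Y\le4c_0=1/C_1$. So $Y\ge3c_0$ and $y\ge2c_0$. If $\varsigma=0$, the lower bound on $y$ is assumed. In both cases $|\dot y|\le\delta y$ has been strictly improved, so by continuity the supposition holds up to $t_1$. ∎

**Lemma 10 (Contraction).** *Let $\mathsf D\Delta+\mathsf H_t\Delta=e_t$, where $\mathsf H_t$ is symmetric and $\mu I\preceq\mathsf H_t\preceq\gamma^2I$. Put $s=\dot\Delta/\gamma$, $y=\Delta+s$ and $\mathcal V^2=\|y\|^2+\|s\|^2+\mu\gamma^{-2}\|\Delta\|^2$. Then $\|\Delta\|\le\sqrt2\,\mathcal V$ and*
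$$\dot{\mathcal V}\le-\frac\mu{6\gamma}\mathcal V+\frac{\sqrt2}\gamma\|e_t\|.$$

*Proof.* We have $\gamma\dot y=e-\mathsf H(y-s)$ and $\dot s=\dot y-\gamma s$. Hence
$$\frac\gamma2\frac d{dt}\mathcal V^2=-\langle y,\mathsf Hy\rangle-\langle s,(\gamma^2I-\mathsf H)s\rangle+\mu\langle\Delta,y-\Delta\rangle+\langle y+s,e\rangle.$$
The right-hand side is at most $-\frac\mu2(\|y\|^2+\|\Delta\|^2)+\sqrt2\,\mathcal V\|e\|$. Finally, $\mathcal V^2\le3(\|y\|^2+\|\Delta\|^2)$. ∎

### A.4 Proof of Theorem 2

Take $\varepsilon=1/100$, $k=2n$ and $m=24n$. There are unit vectors $V_S\in\mathbb R^m$, indexed by the subsets $S\subset\mathcal X$, whose pairwise inner products are at most $1/2$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $16^ne^{-m/8}<1$.

Let $S(X)$ be the set of points that occur in $X$. Define
$$A(X)=V_{S(X)},\qquad\ell(p,x)=c_3\sum_{S\not\ni x}\varphi\big(\|p/r-V_S\|\big).$$
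At most one summand is nonzero at any point. So $0\le\ell\le c_3$, and the derivative bounds in (D) hold for a small constant $c_3$.

The term $S=S(X)$ is absent from $\hat\ell$. Every other term is supported at distance at least $(\sqrt3-1)r/2>r/4$ from $\mathbb R_+A(X)$. Thus (D) holds.

By Section A.2, $\|p/r-A(X)\|\le1/4$ with probability at least $0.97$. On this event, the empirical average of $\ell$ is $0$. Its population average is $c_3(1-|S(X)|/(2n))\ge c_3/2$. So $\ell$ contributes at least $c_3(0.485-0.03)\ge c_3/4$ to the gap.

The only other term of (5) that depends on $x$ is $-b^{(x)}/2$. Let $g$ be the empirical distribution minus the uniform one. Then $\|g\|^2\ge1/(2n)$ and $\langle b_X,g\rangle=\|g\|^2/(2K)$. By (6) and $\mathbb EN^b=0$, this term contributes
$$\frac12\langle\mathbb Eb,g\rangle\ge\frac{\|g\|}{4K}\Big(\|g\|-\frac1{8n}\Big)\ge0.\qquad\blacksquare$$

## B Proofs of the Results in Section 4

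### B.1 Proof of Proposition 3

Drive the dynamics for $X\cong X'$ with the same noise, and let $\Delta$ be the difference of the positions. By H1 and H2, the difference of the gradients is $\mathsf H_t\Delta-e_t$, where $\mu I\preceq\mathsf H_t\preceq MI$ and $\|e_t\|\le1/n$.

In case (a), $\frac d{dt}\|\Delta\|\le-\mu\|\Delta\|+1/n$, so $\limsup_t\|\Delta_t\|\le1/(\mu n)$. In case (c), Lemma 10 gives $\limsup_t\|\Delta_t\|\le12/(\mu n)$. Taking $X=X'$ gives uniqueness.

Apply the same inequalities to the difference between a solution and a stationary linear solution. This gives a uniformly bounded first moment, and hence a stationary law with a finite first moment. The stability bounds in (a) and (c) follow.

In case (b), $\pi_X$ is the Gibbs law proportional to $\exp(-\gamma\widehat F/\zeta^2)$. It is also the stationary law of (1) with noise scale $\zeta/\sqrt\gamma$, so (a) applies.

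Finally, let $X'$ be $X$ with $x_1$ replaced by an independent copy $x_1'$. By H2, $\psi=f(\cdot,x_1')-f(\cdot,x_1)$ is 1-Lipschitz. By exchangeability,
$$\mathrm{gen}_n=\mathbb E\int\psi\,d\pi_X=\frac12\,\mathbb E\int\psi\,d(\pi_X-\pi_{X'}),$$
which is at most $\frac12\mathrm{stab}_n$ in absolute value. ∎

### B.2 Proof of Theorem 4

Take $m=1$ and $\varepsilon=1/100$, omit the block $b$, and let $U$ be the first line of (5). The Hessian bounds of Lemma 6 apply to $U$.

Start at $\theta_0=N_0+(r,0,0)$ and $v_0=\dot N_0$. This state is independent of the future noise, and it has bounded expected norm by Lemma 7. Since $U$ is even and $L$ is symmetric, $\theta'=-\theta$ also solves (2), driven by $-L$. So it suffices to show that $\mathbb Ep_t\ge r/2$ for $t\le d^c$.

As in Step 1, $\bar\theta$ is bounded by $C$ and the first bound in (6) holds. Put $\tau=d^{-1/4}$, which is now only a normalization, and $j=\lceil\log d\rceil$. Let $E$ be the event that, on $[0,d^c]$:

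- $\|N^w\|\le c_2\tau$;
- every regular block is good;
- any $j$ consecutive blocks contain at most $\vartheta j$ irregular ones.

Lemmas 7 and 8 give $\mathbb P(E^c)\le Cd^c(d^{-1/4}+d^{-c'})$ for a constant $c'>0$. This tends to $0$ if $c$ is small.

On $E$, repeat Steps 4 and 5 with $A=1$, $t_0=0$ and $\varsigma=0$. They apply as long as $y\ge c_0$, and now $P_0=1$.

For a time $t$, consider the interval since $P$ was last at least $1-\varepsilon$. It consists of groups of $j$ consecutive blocks and a remainder of total length at most $(j+1)T$. By (12), no group lowers $P$. Hence $P_t\ge(1-\varepsilon)^{j+2}\ge d^{-1/8}$ for large $d$. So $y\ge rd^{1/8}/2>c_0$, and the estimates persist on all of $[0,d^c]$. In particular, $\bar p_t>0$ there.

Now fix $t$, and shift the event $E_2$ to the last multiple of $T$ not exceeding $t$. On the intersection of this event with $E$, (12) gives $P_t\ge(1-\varepsilon)^3$. Hence $\bar p_t\ge(1-\varepsilon)^4r$ there. Since $\mathbb EN^p_t=0$ and $|\bar p_t|\le C$,
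$$\mathbb Ep_t\ge(1-\varepsilon)^5r-C\,\mathbb P(E^c)\ge r/2$$
for large $d$. ∎

## C Proof of the Results in Section 5

On $\eta\mathbb Z$, define
$$\dot y_t=\frac{y_t-y_{t-\eta}}\eta,\qquad\mathsf Dy_t=\frac{\dot y_{t+\eta}-\beta\dot y_t}\eta .$$

**Part (a).** Let $\mathsf D\Delta+\mathsf H_t\Delta=e_t$ with $\mu I\preceq\mathsf H_t\preceq MI$. Put $s=\eta\dot\Delta$, $g=\eta^2\mathsf H\Delta$ and
$$\mathcal V^2=\Big\|\Delta+\frac\beta{1-\beta}s\Big\|^2+\frac\beta{(1-\beta)^2}\|s\|^2 .$$
When $e=0$, one step replaces $s$ by $\beta s-g$ and $\Delta$ by $\Delta+\beta s-g$. Expanding the squares shows that $\mathcal V^2$ changes by
$$-\frac2{1-\beta}\langle\Delta,g\rangle+\frac{1+\beta}{(1-\beta)^3}\|g\|^2-\frac{\beta(1+\beta)}{1-\beta}\Big\|s+\frac g{1-\beta}\Big\|^2 .$$
We have $\|g\|^2\le\eta^2M\langle\Delta,g\rangle$ and $\eta^2M_\eta=2(1-\beta)^2/(1+\beta)$. So the first two terms sum to at most
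$$-\frac{2\eta^2\mu}{1-\beta}\Big(1-\frac M{M_\eta}\Big)\|\Delta\|^2 .$$
The whole change is therefore at most $-c\mathcal V^2$. With the force included,
$$\mathcal V_{t+\eta}\le(1-c')\mathcal V_t+C\|e_t\|. \tag{14}$$
Part (a) now follows as in Section B.1.

**Part (b).** Since $\eta^2M_\eta<2(1+\beta)$, we may decrease $M$ so that $M>M_\eta$ and $\eta^2M<2(1+\beta)$. We use the loss (5) with $K\in(M_\eta,M)$.

Time integrals become sums weighted by $\eta$, the lengths $T,T_1,T_2,T_*$ are rounded up to the grid, and jump times are rounded down. Appendices A and B use the operator $\mathsf D$ only through the following five facts.

1. *Decay of $G_\kappa$.* The characteristic polynomial of $\mathsf D+\kappa$ is $z^2-(1+\beta-\eta^2\kappa)z+\beta$. Its roots lie in the open unit disc for $0<\kappa\le M$.

2. *Positive gain.* The operator $\mathsf D$ multiplies $e^{i\omega t}$ by
$$\sigma=\eta^{-2}\big[(1+\beta)(\cos\omega\eta-1)+i(1-\beta)\sin\omega\eta\big].$$
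With $H=K/(K+\sigma)$,
$$|K+\sigma|^2(\operatorname{Re}H-1)=-K\operatorname{Re}\sigma-|\sigma|^2=\big[K(1-\eta\gamma/2)-\gamma^2\big]\omega^2+O(\omega^4).$$
This is positive for a small $\omega\in(0,\pi/\eta)$. The partial sums of $e^{2i\omega t}$ are then bounded, so (4) holds.

3. *The form (13).* Take the roots $z_1=e^{-\lambda\eta}$ and $z_2=\beta/z_1=e^{-\lambda'\eta}$, so that $\eta^2\kappa=(1-z_1)(1-z_2)$. Then (13) holds with $\lambda'\ge\gamma-\lambda$ and $c_\lambda=\eta/(z_1-z_2)$. The constant $c_\lambda$ stays bounded above and below as $\lambda\to0$, which is all that Lemma 8 and Step 2 require.

4. *The slow variable.* The quantity $Y=y+\beta\dot y/\gamma$ satisfies $\gamma(Y_{t+\eta}-Y_t)/\eta=\mathsf Dy_t$. Also, $\dot y_{t+\eta}=\beta\dot y_t+\eta\,\mathsf Dy_t$. These are the two identities used in Lemma 9, and we set $P=\tau Y/r$.

5. *The reset.* Step 3 needs contraction only for Hessians at most $\gamma^2<M_\eta$. This is (14).

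The continuity arguments become inductions over the grid. One step changes $y$ and $Y$ by a relative amount $O(\delta^2)$. This is absorbed by the margins between $4c_0$ and $3c_0$ in Lemma 9, and between $1+3\varepsilon$ and $1+4\varepsilon$ in Step 5. Taking logarithms adds an error $O(\delta^4)$ per step, which is absorbed by the term $\delta^2O(\delta)$ in (11). With these substitutions, the proofs of Theorems 1, 2 and 4 apply to (3). ∎
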